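# White Noise and Multivariate Density Estimation beyond $\sqrt n$ Parameters, at the Cost of $o(n)$ Observations

Claude

*Autonomous unpublished manuscript*

**0. Summary and introduction.** Two conditions on the bandwidths $h_1,\dots,h_p$ run through Cacoullos's paper [5] on kernel estimates of a $p$-variate density. Write $H=h_1\cdots h_p$. The first condition is $nH\to\infty$. It is used for the joint asymptotic normality of the estimates at finitely many points, which led him to regard the estimate as a Gaussian process. The second, $nH^2\to\infty$, is imposed for uniform consistency. Since $1/H$ is in effect the number $m$ of parameters being estimated, the two conditions read $m=o(n)$ and $m=o(\sqrt n)$.

The strongest sense in which the problem can be Gaussian is that of Le Cam. One asks for randomizations, not depending on the unknown density, which turn the sample into a Gaussian observation and back, with small error in total variation. Nussbaum [13] obtained such an equivalence for univariate densities that are bounded below and have smoothness greater than $1/2$. Brown, Carter, Low and Zhang [3] made it constructive, and Reiß [16] treated multivariate regression.

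In this theory it is the second condition that appears. Carter's bound [6] for a multinomial with $m$ cells is $O(m\log m/\sqrt n)$, and Portnoy's normal approximation [14] for exponential families assumes $m^2/n\to0$. The lower bounds of Brown and Zhang [4] and of Ray and Schmidt-Hieber [15] show that equivalence does fail at smoothness $1/2$, where the effective number of parameters is $\sqrt n$. Strong approximations of kernel estimates (Rio [17], Cattaneo and Yu [7]) allow smaller bandwidths, but their couplings depend on the density and so do not compare experiments.

This paper shows that $o(n)$ additional observations move the limit from $\sqrt n$ parameters to $n^{1-c}$, for every $c>0$. There are three results.

1. Consider any exponential family, on any sample space, whose standardized statistic has squared length at most $n^{1-c}$. Restrict the parameter so that its inner product with this statistic is uniformly at most $n^{-c}$. Then $n+o(n)$ observations simulate the normal shift experiment of size $n$, and the normal experiment of size $n+o(n)$ simulates $n$ observations. The error is smaller than every power of $1/n$ (Theorem 5.2).

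2. Consider the densities on the torus that are bounded above and below and have $r_i$ derivatives at scale $h_i$ in the $i$-th coordinate. Put $\beta=1-\sum 1/(2r_i)$. If $n^\beta H\ge n^c$, the sample and white noise with drift $2\sqrt f$ simulate each other over the whole class, with $o(n)$ additional observations and error tending to zero (Theorem 6.1). For very smooth densities $\beta$ is close to 1, and this is Cacoullos's first condition up to an arbitrarily small power of $n$.

3. For these classes the condition is sharp in the power of $n$. If $n^\beta H\le n^{-c}$, no constant multiple of $n$ observations simulates the white noise. Moreover, if $n^\beta H^2\le n^{-c}$, the additional observations cannot be omitted, since both deficiencies at equal sample sizes tend to 1 (Theorem 7.1).

Between the two thresholds, then, the experiments are as far apart as possible in Le Cam's distance, and yet a vanishing fraction of the sample makes up the difference in every decision problem with bounded loss. We do not determine the best order of this fraction, and we do not treat the case in which $n^\beta H$ grows more slowly than every power of $n$.

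The proofs rest on Theorem 2.1. It describes a death process, coupled to an oscillator, which exchanges the signals carried by a Poisson process and a normal vector while keeping the one Poisson and the other normal, up to a negligible error. The means undergo a nonlinear distortion. This is expanded in section 3 and removed, using a small part of the data, in sections 4 and 5.

Several ideas come from earlier work. The comparison of experiments through additional observations goes back to Hodges and Lehmann [8] and Le Cam [9]; see also Low and Zhou [11]. The exchange was suggested by the zig-zag sampler [1]. Lemma 1.2 is a relative of the rejection kernels of [2] and [10], which transform one model into another at the price of a loss in signal strength. Lemma 1.1 is Richardson extrapolation, and Lemma 3.1 uses the familiar device of estimating a product from independent subsamples.

**1. Experiments and elementary transformations.** Let $d(P,Q)=\sup_E|P(E)-Q(E)|$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal E'=(Q_\theta)$, the deficiency is
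$$\delta(\mathcal E,\mathcal E')=\inf_K\sup_\theta d(KP_\theta,Q_\theta),$$
where $K$ ranges over Markov kernels. For a loss with values in $[0,1]$, the risk function of any procedure in $\mathcal E'$ can be matched in $\mathcal E$ to within any amount exceeding $\delta(\mathcal E,\mathcal E')$.

Through Theorem 5.1 we work on a finite sample space. Fix $0<c<1$ and $A\ge1$, let $n$ be large, and put
$$\eta=n^{-c/22},\qquad J=\lceil n^{2A+4}\rceil .$$
Fix an integer $D\ge2$ with $\eta^D\le n^{-A-1}$. Positive constants $C,\kappa$ depend only on $c$ and $A$, and on any function described as fixed. A quantity is *negligible* if it is $O(n^{-A})$. The notation $x\lesssim y$ means $x\le C(\log n)^Cy$.

Let $\mathcal X$ have $J$ points, each of mass $\mu$, where $n\le J\mu\le2n$. For functions on $\mathcal X$ put
$$\langle f,g\rangle=\mu\sum_xf(x)g(x),\qquad \|f\|^2=\langle f,f\rangle,\qquad |f|=\max_x|f(x)|.$$
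Let $V$ be a linear space of functions such that
$$|v|^2\le\eta^{21}\|v\|^2\qquad(v\in V),\tag{1.1}$$
and let $P$ be the orthogonal projection on $V$. Then $v(x)=\langle k_x,v\rangle$ with $k_x\in V$ and $\|k_x\|^2\le\eta^{21}$, and $\dim V=\mu\sum\|k_x\|^2\le n$.

Two kinds of observation will be used:

- $\Pi(\lambda;w)$ denotes independent Poisson counts $N(x)$ with means $w\mu\lambda(x)$;
- $G(u;w)$ denotes a normal vector in $V$ with mean $u$ and covariance operator $w^{-1}I$.

We call $w$ the weight. The sign $\otimes$ denotes independence. We write $\mathcal E\to\mathcal E'$ when a kernel not depending on the unknown functions carries the law on the left to within a negligible distance of the law on the right. Only a bounded number of such steps will ever be composed. A kernel may be chosen in the light of independent observations made earlier, in which case we argue conditionally on them.

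The following operations are exact. An observation can be split into independent ones of the same kind whose weights add up to the original weight. Poisson counts can be thinned and superposed. For known linear maps $L_j$ on $V$, by adding normal noise,
$$\bigotimes_jG(u_j;w_j)\to G\Big(\sum_jL_ju_j;\,w\Big)\quad\text{if}\quad\sum_j\|L_j\|^2/w_j\le1/w.\tag{1.2}$$
We also use the standard Hellinger bounds, the second for $\lambda\ge1/4$:
$$d\big(G(u;w),G(u';w)\big)\le\sqrt w\,\|u-u'\|,\qquad d\big(\Pi(\lambda;w),\Pi(\lambda';w)\big)\le2\sqrt w\,\|\lambda-\lambda'\|.\tag{1.3}$$

**Lemma 1.1.** *Let $Q(a)=\sum_{d=1}^Da^dq_d$ with unknown $q_d\in V$, and let $s>0$. Then*
$$\bigotimes_{k=1}^DG(Q(ks);w)\to G(q_1;\kappa ws^2).$$
*If $s\ge1$ and $e_2,\dots,e_D$ are numbers bounded by a constant, then also*
$$\bigotimes_{k=1}^DG(Q(ks);w)\to G\Big(\sum_{d\ge2}e_dq_d;\,\kappa ws^4\Big).$$

**Proof.** The matrix $(k^d)_{1\le k,d\le D}$ is invertible. Hence $q_d$ is a linear combination of the $Q(ks)$ with coefficients $O(s^{-d})$. Apply (1.2). ∎

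**Lemma 1.2.** *Let $\eta^9\le w\le1$. Let $a$ be a known number with $|a|\ge1$, and $\chi$ a known indicator function. Suppose $0\le\lambda\le2$, $u\in V$ and $|a\chi u|\le1/10$. Then*
$$\Pi(\lambda;2w)\otimes G(u;\,8wa^2\log^2n)\to\Pi\big(\lambda\,[1+a\chi(e^u-1)];\,w\big).$$

**Proof.** List the Poisson points as $x_1,x_2,\dots$, with multiplicity. We use the matrix Chernoff inequality [18, Theorem 1.1]. If independent positive semidefinite operators in dimension $m$ have norms at most $R$, and their sum has expectation at most $MI$, then the norm of the sum exceeds $2M$ with probability at most $m(e/4)^{M/R}$. This extends to Poisson sums by binomial approximation. Apply it to $\sum_ik_{x_i}\otimes k_{x_i}$ with $R=\eta^{21}$ and $M=4w$. Outside an event of negligible probability,
$$\sum_iv(x_i)^2\le8w\|v\|^2\qquad(v\in V).$$

Put $\sigma=1/(|a|\log n)$. The values of the normal observation at the $x_i$ then have covariance matrix at most $\sigma^2I$. By adding noise we obtain variables $U_i$ which, given the points, are independent $N(u(x_i),\sigma^2)$. Retain $x_i$ with probability
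$$\tfrac12\big[1+a\chi(x_i)(e^{U_i-\sigma^2/2}-1)\big],$$
truncated to $[0,1]$. Before truncation this quantity has mean $\frac12[1+a\chi(e^u-1)](x_i)$ and bounded second moment. Truncation occurs only if $|U_i-u(x_i)|>1/(4|a|)$, so it changes the mean by $O(e^{-\kappa\log^2n})$. The expected number of points is $O(n)$, and the assertion follows from Poisson thinning. ∎

**2. An exchange between Poisson and normal observations.** The following theorem is the basis of the paper. Put $T=\pi/2$.

**Theorem 2.1.** *Let $\eta^9\le w\le2$, and let $b:[0,T]\to V$ be a known continuous function. There is a kernel with the following property. Let $1/2\le\lambda\le2$, and let $v:[0,T]\to V$ be twice continuously differentiable with $v(0)=0$ and $|v'(t)|\le\eta/2$. Put*
$$\rho=v''+\eta v+b-e^{-\eta t}P(\lambda e^{-v}-1).\tag{2.1}$$
*Then the kernel carries $\Pi(\lambda;w)\otimes G(v'(0);w)$ to a law whose distance from*
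$$\Pi\big(\lambda e^{-\eta T-v(T)};w\big)\otimes G\big(v'(T);w\big)\otimes G\big(v(T);\eta w\big)$$
*is at most $\sqrt w\int_0^T\|\rho(t)\|\,dt$ plus a negligible quantity.*

**Proof.** Let $N$ and $Y$ be the two observations, and draw $Z$ from $G(0;\eta w)$. Regard $N(x)$ as a number of particles at $x$. For $0\le t\le T$ let each particle at $x$ die at rate $(\eta+Y(x))^+$, while
$$\frac{dZ}{dt}=Y,\qquad\frac{dY}{dt}=P\Big(\frac N{w\mu}-e^{-\eta t}\Big)-\eta Z-b(t).\tag{2.2}$$
The kernel returns $(N,Y,Z)$ at time $T$. It involves neither $\lambda$ nor $v$.

Put $y=v'$, $\lambda_t=\lambda e^{-\eta t-v(t)}$ and $M=N-w\mu\lambda_t$. Let $\psi_t$ be the density of
$$\Pi(\lambda_t;w)\otimes G(y(t);w)\otimes G(v(t);\eta w).$$
Then $\psi_0$ is the initial law, and
$$\frac{\partial_t\psi_t}{\psi_t}=-\sum_x(\eta+y(x))M(x)+w\langle Y-y,v''\rangle+\eta w\langle Z-v,y\rangle.$$

Let $L_t^*$ be the forward operator of the process. Adding one particle at $x$ multiplies $\psi_t$ by $w\mu\lambda_t(x)/(N(x)+1)$, and the vector field (2.2) has divergence zero. Hence
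$$\frac{L_t^*\psi_t}{\psi_t}=-\sum_x(\eta+Y(x))^+M(x)+w\Big\langle Y-y,\frac{dY}{dt}\Big\rangle+\eta w\langle Z-v,Y\rangle.$$
By (2.1) and (2.2),
$$\frac{dY}{dt}-v''=P\Big(\frac M{w\mu}\Big)-\eta(Z-v)-\rho .$$
Also $w\langle Y-y,P(M/w\mu)\rangle=\sum_x(Y-y)(x)M(x)$, because $Y-y\in V$. On subtracting we find $L_t^*\psi_t-\partial_t\psi_t=R_t\psi_t$, where
$$R_t=-\sum_x(\eta+Y(x))^-M(x)-w\langle Y-y,\rho\rangle\tag{2.3}$$
and $z^-=\max(-z,0)$.

If $K_{s,t}$ are the transition kernels of the process, variation of constants gives
$$K_{0,T}\psi_0-\psi_T=\int_0^TK_{t,T}(R_t\psi_t)\,dt.$$
To justify this, integrate the equation along the affine flow (2.2) and iterate over the number of deaths. The remainder tends to zero by dominated convergence, since the total death rate has bounded expectation under $\psi_t$ and every path has finitely many deaths. The required distance is therefore at most $\int_0^TE_{\psi_t}|R_t|\,dt$.

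Under $\psi_t$, the second term of (2.3) has mean absolute value at most $\sqrt w\|\rho\|$. In the first term $Y$ and $M$ are independent, and $E\sum|M(x)|=O(n)$. Further, $Y(x)$ is normal with mean at least $-\eta/2$ and variance at most $\eta^{21}/w\le\eta^{12}$. The first term thus contributes $O(n\exp(-\eta^{-10}/8))$. ∎

**Remark.** If $\eta$, $b$ and the nonlinear terms are ignored, the equation $\rho=0$ becomes $v''+v=P(\lambda-1)$. After a quarter period $v'=P(\lambda-1)$, so that the signal has passed from the counts to the normal vector. Theorem 2.1 shows that the nonlinear terms affect only the means, and not the form of the distributions.

**3. Expansion of the means.** The projection $P$ may have a large norm with respect to $|\cdot|$. The condition $|v'|\le\eta/2$ is therefore not automatic, and we secure it by choosing $b$ from a few preliminary observations.

Put $\varepsilon=\eta^6$. In this section $\phi$ is an arbitrary unknown function and $\zeta$ is an unknown element of $V$, with $|\phi|\le\varepsilon$ and $|\zeta|\le\varepsilon$. We solve $\rho=0$ formally in powers of $a$, taking
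$$\lambda=1+a\phi,\qquad v'(0)=a\zeta,\qquad v=\sum_{d=1}^Da^dv_d,\qquad b=\sum_{d=2}^Da^db_d.\tag{3.1}$$
Let $F_d$ be the coefficient of $a^d$ in
$$\Phi(a)=(1+a\phi)e^{-v}-1+v .$$
Then $F_1=\phi$. For $2\le d\le D$, the function $F_d$ is a linear combination, with numerical coefficients, of the products
$$v_{d_1}\cdots v_{d_j}\ \ \Big(j\ge2,\ \sum d_i=d\Big),\qquad\phi\,v_{d_1}\cdots v_{d_j}\ \ \Big(j\ge1,\ \sum d_i=d-1\Big).\tag{3.2}$$
With $b_1=0$, define $v_1,\dots,v_D$ successively by
$$v_d''+(\eta+e^{-\eta t})v_d=e^{-\eta t}PF_d-b_d,\tag{3.3}$$
where $v_d(0)=0$, $v_1'(0)=\zeta$, and $v_d'(0)=0$ for $d\ge2$.

**Lemma 3.1.** *From $\Pi(1+\phi;\eta^9)\otimes G(\zeta;\eta^9)$ one can construct continuous functions $b_2,\dots,b_D$ such that, outside an event of negligible probability,*
$$\max_t\big(|v_d(t)|+|v_d'(t)|\big)\lesssim\varepsilon^d\qquad(1\le d\le D).\tag{3.4}$$

**Proof.** Split the observations into a sufficiently large bounded number of independent copies of weight $w_0=\kappa\eta^9$. Each copy will be used once. Put $q=\lceil\log n\rceil$ and $\sigma_d=\eta^{-9/2}\varepsilon^{d-1}$, and let $\|\cdot\|_q$ denote the $L^q$ norm of a random variable.

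Call a random $\hat u\in V$ an *estimate of order $d$* of $u\in V$ if
$$\big\|\langle g,\hat u-u\rangle\big\|_q\lesssim\sigma_d\|g\|\quad\text{for every fixed function }g.\tag{3.5}$$
Taking $g=k_x$, and noting that $J^{1/q}$ is bounded, we see that such an estimate satisfies
$$\big\|\,|\hat u-u|\,\big\|_q\lesssim\eta^{21/2}\sigma_d=\varepsilon^d.\tag{3.6}$$
For a copy $N$ of the counts put $\hat\phi=N/(w_0\mu)-1$. Bernstein's inequality gives
$$\big\|\langle g,\hat\phi-\phi\rangle\big\|_q\le C\big(\sqrt{q/w_0}\,\|g\|+q|g|/w_0\big).$$
Hence, by (1.1), for $g\in V$ and any fixed function $f$,
$$\big\|\langle gf,\hat\phi-\phi\rangle\big\|_q\lesssim\sigma_1\|g\|\,|f|.\tag{3.7}$$

We prove (3.4) by induction on $d$, together with the following assertion. Once $b_2,\dots,b_d$ are fixed, a bounded number of fresh copies yield a continuous random function $\hat v_d$ such that $\hat v_d(t)$ is an estimate of order $d$ of $v_d(t)$, uniformly in $t$.

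The function $v_1$ is a combination of $P\phi$ and $\zeta$ with known bounded scalar coefficients. So the assertion about estimates holds for $d=1$ by (3.7). The bound (3.4) for $d=1$ concerns $|P\phi|$, and here **we add the hypothesis**
$$|P\phi|\lesssim\varepsilon.\tag{3.8}$$
This hypothesis is part of the lemma and is assumed throughout this section. Lemma 3.2 shows how it can always be arranged.

Now let $d\ge2$, and condition on $b_2,\dots,b_{d-1}$ for which the earlier bounds hold. In each product (3.2) replace the factors by independent estimates, replacing $\phi$ by $\hat\phi$. Write
$$\prod_i\hat v_{d_i}-\prod_iv_{d_i}=\sum_i\Big(\prod_{l<i}\hat v_{d_l}\Big)(\hat v_{d_i}-v_{d_i})\Big(\prod_{l>i}v_{d_l}\Big).$$
Apply (3.5) to the $i$-th term, conditionally on the other factors. By (3.4) and (3.6), the maximum norms of these factors are $\lesssim\varepsilon^{d_l}$ in $L^q$, and they are independent. So the inner product of the displayed difference with $g$ has $L^q$ norm $\lesssim\sigma_{d_1+\dots+d_j}\|g\|$.

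For a product containing $\phi$, use this bound with $g\phi$ in place of $g$, and apply (3.7) conditionally with $f=\prod\hat v_{d_i}$. After projection on $V$ we have an estimate $\hat F_d(t)$ of order $d$ of $PF_d(t)$.

Choose $b_d=e^{-\eta t}\hat F_d$. By (3.6) and the inequalities of Minkowski and Markov, the right side of (3.3) satisfies
$$\int_0^T|e^{-\eta t}PF_d-b_d|\,dt\lesssim\varepsilon^d$$
except with probability $e^{-Aq}\le n^{-A}$. Both $v_d$ and $v_d'$ are integrals of this right side against bounded scalar kernels, which proves (3.4).

Finally, define $\hat v_d$ by solving (3.3) with the same $b_d$ and with $PF_d$ replaced by a fresh copy of $\hat F_d$. It is an estimate of order $d$ by Minkowski's inequality. ∎

**Theorem 3.1.** *Suppose $|\phi|,|\zeta|\le\varepsilon$ and (3.8) holds. Let $b_2,\dots,b_D$ be fixed so that (3.4) holds, and put*
$$Q_0(a)=\sum_{d=1}^Da^dv_d(T),\qquad Q_1(a)=\sum_{d=1}^Da^dv_d'(T).$$
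*Then, for $|a|\le\eta^{-4}$ and $\eta^9\le w\le2$,*
$$\Pi(1+a\phi;w)\otimes G(a\zeta;w)\to\Pi\big((1+a\phi)e^{-\eta T-Q_0(a)};w\big)\otimes G(Q_1(a);w)\otimes G(Q_0(a);\eta w).$$
*There are known numbers $\alpha_0,\alpha_1=1+O(\eta)$ such that $v_1(T)=\alpha_0\zeta$ if $\phi=0$, and $v_1'(T)=\alpha_1P\phi$ if $\zeta=0$.*

**Proof.** Apply Theorem 2.1 with (3.1). By (3.4), $|v'|\lesssim\eta^2$. By (3.3),
$$\rho=-e^{-\eta t}P\sum_{d>D}a^dF_d .$$
At each $t$ and $x$, the entire function $\Phi(a)$ is bounded by a constant on the complex disc $|a|\le\eta^{-5}$. Cauchy's estimates give $\|\rho\|\le C\sqrt n\,\eta^{D+1}$ for $|a|\le\eta^{-4}$, which is negligible.

The last assertion follows from (3.3) with $d=1$. Its coefficients differ by $O(\eta)$ from those of the equation whose solution is $(1-\cos t)P\phi+(\sin t)\zeta$. ∎

The next lemma removes (3.8) in the only case where it is not trivially satisfied below.

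**Lemma 3.2.** *Suppose only that $|\phi|\le\varepsilon$. Using $\Pi(1+\phi;2\eta^9)$, one can choose kernels with the following property outside an event of negligible probability. There is a polynomial $Q(a)=\sum_{d=1}^Da^dq_d$, with $q_d\in V$ and $q_1=\alpha_1P\phi$, such that*
$$\Pi(1+a\phi;w)\to G(Q(a);w)\qquad(|a|\le\eta^{-4},\ \eta^9\le w\le2).$$

**Proof.** Form $\hat\phi$ from half of the given counts. Take $\zeta=0$, and include in $b$ the first-order term $ab_1$, where $b_1=e^{-\eta t}P\hat\phi$. The right side of (3.3) for $d=1$ is now $e^{-\eta t}P(\phi-\hat\phi)$. By (3.6), (3.7) and Markov's inequality, its maximum norm is $\lesssim\varepsilon$ outside a negligible event. This gives (3.4) for $d=1$, which was the only use of (3.8).

Conditionally on $\hat\phi$, fresh copies give estimates of $v_1$ as before. The induction of Lemma 3.1 and the bound on $\rho$ in Theorem 3.1 are therefore unchanged. Now $v_1'(T)=\alpha_1P(\phi-\hat\phi)$. Keep the output $G(Q_1(a);w)$ and add to it the known vector $a\alpha_1P\hat\phi$. ∎

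**4. Transformations with a loss of weight.** The transformations in this section waste most of the information given to them. They will be applied only to a small part of the data. From now on put
$$a_k=k\eta^{-3}\qquad(k=1,\dots,D).$$

**Lemma 4.1.** *If $|\phi|\le\eta^6$ and $\eta^8\le w\le1$, then $\Pi(1+\phi;w)\to G(P\phi;\kappa w)$.*

**Proof.** Set aside weight $2\eta^9$ for Lemma 3.2, and form $D$ further copies of weight $w/(2D)$. Thin the $k$-th copy with retention probability $k/D$, and superpose counts of constant intensity $1-k/D$. This gives $\Pi(1+k\phi/D;\,w/(2D))$. Apply Lemma 3.2 to each copy, and then the first part of Lemma 1.1 with $s=1/D$. ∎

**Lemma 4.2.** *If $\theta\in V$ and $|\theta|\le\eta^{10}$, then $\Pi(e^\theta;\eta)\to G(\theta;\eta^{3/2})$.*

**Proof.** Put $g(z)=e^z-1-z$ and
$$\theta_1=P(e^\theta-1)=\theta+Pg(\theta).$$
Lemma 4.1 yields $D$ independent copies of $G(\theta_1;\kappa\eta)$.

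Suppose we have $G(\theta_j;w_j)$ with $w_j\le\eta$ and $1/w_j\lesssim1/\eta$. Split it into three parts. Call the first $U$. By (1.1), $|U-\theta_j|\le\eta^9$ outside a negligible event. Let $\chi$ be the indicator of the set where $|U(x)|\le3\eta^9$, and condition on $U$. Then $|\chi\theta_j|\le4\eta^9$.

By (1.2), the second part yields a normal observation with mean $P(\chi\theta_j)$. By Lemma 1.2 with $\lambda=1$ and $a=1$, followed by Lemma 4.1, the third yields one with mean $P(\chi(e^{\theta_j}-1))$. Combining these with an unused copy of $G(\theta_1;\kappa\eta)$, we obtain $G(\theta_{j+1};w_{j+1})$, where
$$\theta_{j+1}=\theta_1-P\big(\chi g(\theta_j)\big),\qquad w_{j+1}=\kappa w_j/\log^2n .$$

Now $\theta_{j+1}-\theta=P(g(\theta)-\chi g(\theta_j))$. At a point where $\chi=1$, the mean value theorem bounds $|g(\theta)-g(\theta_j)|$ by $5\eta^9$ times the value of $|\theta_j-\theta|$ there. At a point where $\chi=0$, we have $|\theta_j(x)-\theta(x)|\ge\eta^9$, while $|g(\theta(x))|\le\eta^{20}$. Consequently
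$$\|\theta_{j+1}-\theta\|\le\eta\,\|\theta_j-\theta\|.$$
It follows that $\|\theta_D-\theta\|\le\sqrt{2n}\,\eta^D$, which is negligible. Since $w_D\ge\eta^{3/2}$ for large $n$, (1.3) completes the proof. ∎

**Lemma 4.3.** *Let $\Psi$ be a fixed function, analytic near 0, with $\Psi(0)=0$ and $\Psi'(0)=1$. If $\theta\in V$ and $|\theta|\le\eta^{10}$, then*
$$G(\theta;\eta^{7/4})\to G\big(P\Psi(\theta)-\theta;\,\eta^{-3}\big).\tag{4.1}$$
*Consequently, for $1/2\le w\le2$,*
$$G(\theta;w+\eta)\to G\big(P\Psi(\theta);\,w-\eta\big).\tag{4.2}$$

**Proof.** Lemma 1.2, with $u=a_k\theta$ and $\lambda=\chi=a=1$, produces $\Pi(e^{a_k\theta};\eta^8)$. This uses weight $O(\eta^2\log^2n)$ of the observation of $\theta$, so it can be done independently for all $k$.

Since $|e^{a_k\theta}-1|\le\eta^6$, Lemma 4.1 gives $G(P(e^{a_k\theta}-1);\kappa\eta^8)$. Up to a negligible error in norm, its mean is
$$\sum_{d=1}^Da_k^d\,P(\theta^d)/d!\,.$$
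Apply the second part of Lemma 1.1 with $s=\eta^{-3}$ and $e_d=\Psi^{(d)}(0)$. The resulting weight is $\kappa\eta^{-4}$, which we reduce to $\eta^{-3}$. The Taylor remainder of $\Psi$ is negligible by (1.3). This proves (4.1), and (4.2) follows by splitting and (1.2). ∎

**5. Exponential families.** The correction in (4.1) is obtained with large weight from an observation of small weight. Subtracting such corrections from the output of section 3 therefore costs almost nothing.

**Theorem 5.1.** *Under (1.1), uniformly over $\theta\in V$ with $|\theta|\le\eta^{10}$,*
$$\Pi(e^\theta;1+C\eta)\to G(\theta;1-C\eta),\qquad G(\theta;1+C\eta)\to\Pi(e^\theta;1-C\eta).$$

**Proof.** For the first relation put $\phi=e^\theta-1$. Use weight $2\eta^9$ to choose the kernels of Lemma 3.2, and keep this choice fixed. Use weight 1, with $a=1$, to obtain
$$G\Big(\alpha_1P\phi+\sum_{d\ge2}q_d;\ 1\Big).\tag{5.1}$$
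Use weight $\eta$ to obtain $G(\theta;\eta^{3/2})$ by Lemma 4.2. From separate parts of this last observation we make two corrections.

First, (4.1) with $\Psi(z)=e^z-1$ gives $G(P\phi-\theta;\eta^{-3})$.

Second, Lemma 1.2 with $a=a_k$ and $u=\theta$ gives $\Pi(1+a_k\phi;\eta^8)$ for each $k$, at a cost in weight of $O(\eta^2\log^2n)$. Lemma 3.2 turns these into $G(Q(a_k);\eta^8)$, with the same polynomial $Q$ as in (5.1). Lemma 1.1 then gives $G(\sum_{d\ge2}q_d;\eta^{-3})$.

Subtract the second correction from (5.1), divide by $\alpha_1$, and subtract the first correction. By (1.2) we obtain $G(\theta;1-C\eta)$. This law no longer depends on the preliminary observations.

For the second relation take $\phi=0$ and $\zeta=-\theta/\alpha_0$ in section 3, so that (3.8) is trivial. Choose $b_2,\dots,b_D$ by Lemma 3.1. Put
$$r=\sum_{d\ge2}v_d(T),\qquad w_*=e^{-\eta T}.$$
Then $|r|\lesssim\eta^{12}$. Theorem 3.1 with $a=w=1$ uses weight $\alpha_0^{-2}=1+O(\eta)$ of the observation of $\theta$, and yields
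$$\Pi(e^{\theta-r};w_*).\tag{5.2}$$
With $a=a_k$ and $w=\eta^8$ it uses weight $O(\eta^2)$, and its third output is $G(Q_0(a_k);\eta^9)$. By Lemma 1.1 these outputs give $G(r;\kappa\eta^{-3})$.

By Lemma 1.2, a further weight $O(\eta^2\log^2n)$ yields $\Pi(e^\theta;2\eta^2)$. Apply Lemma 1.2 to these counts with $u=-r$ and $a=-w_*\eta^{-2}$. This requires an observation of $r$ with weight at most $8\eta^{-2}\log^2n$, which we have. The result is
$$\Pi\big(e^\theta[1-w_*\eta^{-2}(e^{-r}-1)];\,\eta^2\big).$$
Its superposition with (5.2) is exactly $\Pi(e^\theta;w_*+\eta^2)$. ∎

We now pass to an arbitrary sample space.

**Lemma 5.1.** *Let $\nu$ be a probability measure. Let $V$ be a finite-dimensional space of measurable functions with $\sup_xv(x)^2\le n\int v^2d\nu$ for all $v\in V$. Let $\xi_1,\dots,\xi_J$ be independent with law $\nu$.*

*(i) Outside a negligible event, $J^{-1}\sum_jv(\xi_j)^2$ lies between $(1-1/n)\int v^2d\nu$ and $(1+1/n)\int v^2d\nu$ for all $v\in V$.*

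*(ii) Let $t\le4n$ and $1/2\le\lambda\le2$. Given the $\xi_j$, let $N_j$ be independent Poisson variables with means $t\lambda(\xi_j)/J$. Then $(\xi_j,N_j)_{j\le J}$ and the Poisson process of intensity $t\lambda\nu$ simulate each other with negligible error.*

**Proof.** In an orthonormal basis of $V$, the empirical Gram matrix differs from the identity by a matrix whose expected squared Hilbert–Schmidt norm is at most $n^2/J$. Markov's inequality gives (i).

For (ii), distribute the points of the Poisson process at random among $J$ boxes. Let $N_j$ be the number of points in box $j$. Let $\xi_j$ be one of these points, or a fresh draw from $\nu$ if the box is empty. The pairs $(\xi_j,N_j)$ are independent.

Put $s=t/J$ and $\bar\lambda=\int\lambda\,d\nu$. On $N_j=0$ and $N_j=1$ the pair has $\nu$-densities $e^{-s\bar\lambda}$ and $s\lambda e^{-s\bar\lambda}$. The required densities are $e^{-s\lambda}$ and $s\lambda e^{-s\lambda}$. Under both laws, $N_j\ge2$ has probability $O(s^2)$. The squared Hellinger distance is thus $O(s^2)$ for one pair, and the total variation distance for all $J$ pairs is $O(s\sqrt J)=O(n^{-A})$.

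Conversely, $\sum N_j\delta_{\xi_j}$ is the original process unless some box contains two points, an event of probability $O(Js^2)$. ∎

We shall also use the usual passage between samples and Poisson processes. If $n\le t\le4n$, a sample of size at least $t+n^{2/3}$ yields a Poisson process of total intensity $t$. A Poisson process of total intensity at least $n+n^{2/3}$ yields $n$ independent observations from the normalized intensity. Both statements hold with error $O(\exp(-\kappa n^{1/3}))$.

**Theorem 5.2.** *Let $0<c<1$ and $A\ge1$. Let $\nu$ be a probability measure on any measurable space, and let $S$ be an $\mathbb R^m$-valued statistic with*
$$\int S\,d\nu=0,\qquad\int SS^{\mathsf T}d\nu=I,\qquad\sup_xS(x)^{\mathsf T}S(x)\le n^{1-c}.$$
*Let $\gamma$ range over the vectors with $\sup_x|\gamma^{\mathsf T}S(x)|\le n^{-c}$. Let $\mathcal S_k$ consist of $k$ independent observations with $\nu$-density proportional to $\exp(\gamma^{\mathsf T}S)$, and let $\mathcal G_k$ consist of one observation from $N(\gamma,k^{-1}I)$. Then, with $n'=n+\lceil n^{1-c/25}\rceil$,*
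$$\delta(\mathcal S_{n'},\mathcal G_n)+\delta(\mathcal G_{n'},\mathcal S_n)\le Cn^{-A},$$
*where $C$ depends only on $c$ and $A$.*

**Proof.** We may assume that $n$ is large. Let $V$ be spanned by 1 and the components of $S$. Take $\mathcal X=\{1,\dots,J\}$ with $J\mu=(n+n')/2$, and identify $v\in V$ with $(v(\xi_j))_j$. On the event of Lemma 5.1(i), condition (1.1) holds, since $4n^{-c}\le\eta^{21}$. On the same event, normal observations defined by the two inner products simulate each other with a relative loss of weight $O(1/n)$. We argue conditionally on the $\xi_j$.

Write the density as $e^\theta$, where $\theta=\gamma^{\mathsf T}S-\log\int e^{\gamma^{\mathsf T}S}d\nu$. Then $\theta\in V$ and $|\theta|\le2n^{-c}\le\eta^{10}$. The sample yields a Poisson process, and hence $\Pi(e^\theta;1+C\eta)$ by Lemma 5.1(ii). Theorem 5.1 yields $G(\theta;1-C\eta)$. Return to the inner product of $L^2(\nu)$ and discard the coordinate along the constant function. This gives $\mathcal G_n$.

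In the other direction, draw the $\xi_j$ and take $\theta=\gamma^{\mathsf T}S$. Adjoining a coordinate of pure noise to $\mathcal G_{n'}$ gives $G(\theta;1+C\eta)$. Theorem 5.1 and Lemma 5.1(ii) yield a Poisson process of intensity $te^\theta\nu$ with $t\ge n+n^{2/3}$. Since $\int e^\theta d\nu\ge1$, this yields $\mathcal S_n$.

In both directions the sizes suffice, because $n\eta+n^{2/3}=o(n'-n)$. ∎

**Remark.** The dimension may be of order $n^{1-c}$, as it is for a multinomial with that many cells of comparable probability. No smoothness, independence or product structure is required of $S$. The theorem is local, in that the density is confined to a neighborhood of a known one. It becomes global whenever a small part of the data locates such a neighborhood, as in the next section.

**6. Case of product kernels.** Fix positive integers $r_1,\dots,r_p$ and a number $B>1$. Let $h=(h_1,\dots,h_p)\in(0,1]^p$ depend on $n$. Let $\mathcal F(h)$ be the class of probability densities $f$ on the torus $[0,1)^p$ whose derivatives below are continuous and satisfy
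$$B^{-1}\le f\le B,\qquad|\partial^kf/\partial x_i^k|\le Bh_i^{-k}\quad(1\le k\le r_i,\ 1\le i\le p).\tag{6.1}$$
Put
$$H=h_1\cdots h_p,\qquad s=\sum_i1/r_i,\qquad\beta=1-s/2 .$$
From now on $\mathcal S_k$ is a sample of size $k$ from $f\in\mathcal F(h)$, and $\mathcal W_k$ is the white noise experiment
$$dY(x)=2\sqrt{f(x)}\,dx+k^{-1/2}dW(x).$$
Constants may now depend also on $p$, $B$ and the $r_i$.

**Theorem 6.1.** *Let $0<c<1$, and suppose that $n^\beta H\ge n^c$. Then, with $n'=n+\lceil n^{1-c/(150p)}\rceil$,*
$$\delta(\mathcal S_{n'},\mathcal W_n)+\delta(\mathcal W_{n'},\mathcal S_n)\le Cn^{-c/4}.$$

**Proof.** The hypothesis implies that $s<2$ and $nH\ge n^c$.

In either experiment, split off an independent part of size $\lceil n^{1-c/4}\rceil$. Divide the $i$-th side of the torus into $\lceil n^{c/(4p)}/h_i\rceil$ equal intervals. On each of the resulting boxes $f$ varies by $O(n^{-c/(4p)})$. The volume of a box times the size of the part is at least $\kappa n^{c/2}$.

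In the sample, form the histogram on these boxes. In the white noise, form the squared box averages of $dY/2$. By Bernstein's inequality or the normal tail bound, this estimate is uniformly within $n^{-c/(5p)}$ of $f$, except with probability $O(1/n)$. From a countable uniformly dense subset of $\mathcal F(h)$ choose $f_0$ within $2n^{-c/(5p)}$ of the estimate. We condition on $f_0$, assuming that $\sup|f-f_0|\le3n^{-c/(5p)}$.

Put $d\nu=f_0\,dx$ and
$$\theta=\log(f/f_0),\qquad u=2\big(\sqrt{f/f_0}-1\big).$$
Then $u=\Psi(\theta)$ and $\theta=\Psi^{-1}(u)$, where $\Psi(z)=2(e^{z/2}-1)$. After subtracting $2\sqrt{f_0}\,dx$ and multiplying by $\sqrt{f_0}$, the experiment $\mathcal W_k$ becomes white noise in $L^2(\nu)$ with drift $u$. By (6.1) and the chain rule, the $r_i$-th derivatives of $\theta$ and $u$ in $x_i$ are $O(h_i^{-r_i})$.

Let $\alpha=n^{-1/2-c/4}$, and let $V$ consist of the real trigonometric polynomials of degree at most $\alpha^{-1/r_i}/h_i$ in $x_i$. Jackson's theorem in several variables [12, Chapter 5] states that a periodic function $g$ can be uniformly approximated by a polynomial of degrees $N_i$ to within $C\sum_iN_i^{-r_i}\sup|\partial^{r_i}g/\partial x_i^{r_i}|$. Hence there are $\theta^*,u^*\in V$ uniformly within $C\alpha$ of $\theta$ and $u$. Moreover
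$$\dim V\le3^p\alpha^{-s}/H\le3^pn^{1-c/2},\qquad\sup_xv(x)^2\le B\dim V\int v^2d\nu\quad(v\in V).$$

Replacing $\theta$ by $\theta^*$ in a Poisson process of total intensity $O(n)$ changes its law by $O(\sqrt n\,\alpha)=O(n^{-c/4})$. The same holds when $u$ is replaced by $u^*$ in the white noise, and after this replacement the projection of the white noise on $V$ is sufficient.

Now discretize by Lemma 5.1, with $J\mu=(n+n')/2$. Use sections 1–5 with $A=1$ and with $c/(6p)$ in place of $c$, so that $\eta=n^{-c/(132p)}$. Condition (1.1) holds, and $|\theta^*|,|u^*|\le\eta^{10}$. Theorem 5.1 and (4.2) give
$$\Pi(e^{\theta^*};1+C\eta)\to G\big(P\Psi(\theta^*);\,1-C\eta\big).$$
Since $\|P\Psi(\theta^*)-u^*\|\le\|\Psi(\theta^*)-u^*\|\le C\sqrt n\,\alpha$, the right side is within $Cn^{-c/4}$ of $G(u^*;1-C\eta)$.

Conversely, (4.2) with $\Psi^{-1}$ turns a normal observation of $u^*$ into one of $\theta^*$, with the same error and a loss of weight $O(\eta)$. Theorem 5.1 then gives $\Pi(e^{\theta^*};1-C\eta)$.

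We return to the original experiments as in Theorem 5.2. The total loss in size is $O(n^{1-c/4}+n\eta+n^{2/3})=o(n'-n)$. ∎

**Corollary 6.1.** *Let $K_0$ be a probability density on the line with integrable derivatives of all orders, and put $K_h(x)=\prod_ih_i^{-1}K_0(x_i/h_i)$. Let the unknown density be $f=K_h*g$, where $g$ is any measurable density on the torus with $B^{-1}\le g\le B$. If $nH\ge n^c$ for some $c>0$, there is $n'=n+o(n)$ such that $\delta(\mathcal S_{n'},\mathcal W_n)$ and $\delta(\mathcal W_{n'},\mathcal S_n)$ tend to zero.*

**Proof.** Choose all $r_i$ so large that $s\le c$. Differentiating the kernel shows that $f$ satisfies (6.1) with a larger constant $B$. Apply Theorem 6.1 with $c/2$ in place of $c$. ∎

The densities in the corollary are the expectations of the product kernel estimates of [5, section 6], taken on the torus. The normal and Cauchy kernels listed in [5] both qualify.

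**7. Sharpness of the conditions.**

**Theorem 7.1.** *Consider the class $\mathcal F(h)$, and let $c>0$.*

*(i) If $n^\beta H\le n^{-c}$, then $\delta(\mathcal S_{Kn},\mathcal W_n)\to1$ for every fixed positive integer $K$.*

*(ii) If $n^\beta H^2\le n^{-c}$ and $n'\le n+n^{3/4}$, then $\delta(\mathcal S_{n'},\mathcal W_n)\to1$ and $\delta(\mathcal W_{n'},\mathcal S_n)\to1$.*

**Proof.** We compare Bayes risks, following the method of [4] and [15]. Fix a smooth function $\varphi$ supported inside the unit cube, with $\int\varphi=0$ and $\int\varphi^3>0$. Let $\alpha\to0$, and divide the $i$-th side of the torus into $m_i\le\kappa\alpha^{-1/r_i}/h_i$ equal parts. The number $m$ of boxes can be any power of 2 up to a constant multiple of $\alpha^{-s}/H$. On each box let $f$ be either 1 or a rescaled copy of $1+\alpha\varphi$. If $\kappa$ is small, all these densities belong to $\mathcal F(h)$.

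Replace each sample by a Poisson process of slightly larger or slightly smaller total intensity, as the direction of the comparison requires. Both experiments are then products of $m$ identical testing problems. Give the boxes independent, identically distributed priors, and let $e_1<e_2$ be the Bayes error probabilities for one box in the two experiments.

Consider the loss which equals 1 when more than $m(e_1+e_2)/2$ boxes are classified wrongly. Given the data, the boxes are independent. So the boxwise Bayes rule makes the number of errors stochastically smallest, and for that rule the number is binomial. By Hoeffding's inequality, the deficiency of the experiment with error $e_2$ with respect to the other is at least
$$1-2\exp\{-m(e_2-e_1)^2/2\}.\tag{7.1}$$

For (i), take $\alpha=n^{-1/2+\epsilon}$ and $m\asymp n^{1+\epsilon}$ with $\epsilon>0$ small. This is allowed because $\alpha^{-s}/H\ge n^{1+c-s\epsilon}$. In one box, the total variation distance between the two hypotheses is of order $\alpha\sqrt{n/m}$ in white noise. In the Poisson process it is $O(\alpha n/m)$. With equal prior probabilities we obtain $m(e_2-e_1)^2\asymp n\alpha^2\to\infty$, and (7.1) applies.

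For (ii), take $\alpha=n^{-1/4+\epsilon}$ and $m\asymp n\alpha^2=n^{1/2+2\epsilon}$. This is allowed for small $\epsilon$, because $\alpha^{-s}/H\ge n^{1/2+c/2-s\epsilon}$. All sizes are $n+O(n^{3/4})$. Let $\Lambda_P$ and $\Lambda_W$ be the likelihood ratios for one box in the Poisson and white noise experiments. Let $E$ denote expectation under $f=1$, and put $M=n/m$ and $g=1+\alpha\varphi$. For each fixed real $\tau$,
$$\log E\Lambda_P^\tau=-M\int(\tau g+1-\tau-g^\tau)+O(n^{-1/4}),$$
$$\log E\Lambda_W^\tau=-2\tau(1-\tau)M\int(\sqrt g-1)^2+O(n^{-1/4}).$$
Both expressions are bounded, since $M\alpha^2\asymp1$. By Taylor's theorem their difference is
$$\tfrac1{12}\,\tau(1-\tau)(1-2\tau)M\alpha^3\int\varphi^3+o(\alpha).$$
Thus $E\Lambda_P^\tau-E\Lambda_W^\tau$ is at least $\kappa\alpha$ for $\tau=1/3$, and at most $-\kappa\alpha$ for $\tau=2/3$.

For $0<\tau<1$ we have
$$E\Lambda^\tau=\tau(1-\tau)\int_0^\infty E\min(\Lambda,z)\,z^{\tau-2}dz.$$
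All positive and negative moments of both likelihood ratios are bounded. Hence, for every $k$,
$$|E\min(\Lambda,z)-\min(1,z)|\le C_k\min(z,1/z)^k .$$
The values of $z$ outside $[n^{-\epsilon/2},n^{\epsilon/2}]$ therefore contribute $o(\alpha)$ to the difference of the two integrals. Inside this interval there must be a value of $z$ at which
$$E\min(\Lambda_P,z)-E\min(\Lambda_W,z)\ge\kappa\alpha n^{-\epsilon/2},$$
and another at which the difference is at most $-\kappa\alpha n^{-\epsilon/2}$.

Finally, $E\min(\Lambda,z)/(1+z)$ is the Bayes error when $f=1$ has prior probability $z/(1+z)$. In each direction, therefore, there is a prior for which
$$m(e_2-e_1)^2\ge\kappa m\alpha^2n^{-2\epsilon}\asymp n^{2\epsilon}.$$
The assertion follows from (7.1). ∎

**Remark.** The thresholds in Theorems 6.1 and 7.1 involve the bandwidths only through their product, so the coordinates may be resolved at entirely different scales. As the $r_i$ increase, $\beta$ tends to 1, and the two critical quantities approach $nH$ and $nH^2$, the quantities in the two conditions of [5].

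**References**

[1] J. Bierkens, P. Fearnhead and G. Roberts, "The zig-zag process and super-efficient sampling for Bayesian analysis of big data," *Ann. Statist.*, 47 (2019), 1288–1320.

[2] M. Brennan, G. Bresler and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *Proc. Conference on Learning Theory*, 2018.

[3] L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang, "Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift," *Ann. Statist.*, 32 (2004), 2074–2097.

[4] L. D. Brown and C.-H. Zhang, "Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2," *Ann. Statist.*, 26 (1998), 279–287.

[5] T. Cacoullos, "Estimation of a multivariate density," *Ann. Inst. Statist. Math.*, 18 (1966), 179–189.

[6] A. V. Carter, "Deficiency distance between multinomial and multivariate normal experiments," *Ann. Statist.*, 30 (2002), 708–730.

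[7] M. D. Cattaneo and R. Yu, "Strong approximations for empirical processes indexed by Lipschitz functions," arXiv:2406.04191.

[8] J. L. Hodges and E. L. Lehmann, "Deficiency," *Ann. Math. Statist.*, 41 (1970), 783–801.

[9] L. Le Cam, "On the information contained in additional observations," *Ann. Statist.*, 2 (1974), 630–649.

[10] M. Lou, G. Bresler and A. Pananjady, "Computationally efficient reductions between some statistical models," arXiv:2402.07717.

[11] M. G. Low and H. H. Zhou, "A complement to Le Cam's theorem," *Ann. Statist.*, 35 (2007), 1146–1165.

[12] S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer, 1975.

[13] M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Ann. Statist.*, 24 (1996), 2399–2430.

[14] S. Portnoy, "Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity," *Ann. Statist.*, 16 (1988), 356–366.

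[15] K. Ray and J. Schmidt-Hieber, "The Le Cam distance between density estimation, Poisson processes and Gaussian white noise," *Math. Stat. Learn.*, 1 (2018), 101–170.

[16] M. Reiß, "Asymptotic equivalence for nonparametric regression with multivariate and random design," *Ann. Statist.*, 36 (2008), 1957–1982.

[17] E. Rio, "Local invariance principles and their application to density estimation," *Probab. Theory Related Fields*, 98 (1994), 21–45.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 12 (2012), 389–434.
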